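\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\def\Rbb{\mathbb{R}}
\def\Ebb{\mathbb{E}}
\def\eps{\varepsilon}
\def\Id{\mathrm{Id}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Collapse Thresholds of Local Pseudo-spherical Scores\\ on Boltzmann Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local scoring rules make it possible to fit unnormalized models on discrete sample spaces.
The local pseudo-spherical score of Kanamori and Takenouchi localizes a standard tool of
robust statistics. In this paper, we ask how small a fraction of outliers can make this score
fit an outlier in place of the data. For Boltzmann machines with $D$ units, Hamming
neighborhoods of radius $k$ and power $\gamma$, we show that the critical fraction is of order
$D^{-1-k\gamma/(1+\gamma)}\log^2D$ whenever the true model satisfies Dobrushin's condition.
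For uniform data we find the exact constant. Below it the estimation error vanishes, and above
it the fitted model concentrates around the outlier and its negative. When the rows of the
parameter are confined to the unit ball, the reciprocal of this fraction is also the critical
sample size for clean data, up to constant factors. The pseudo-likelihood tolerates every
fraction $o(1/D)$. Thus, the local pseudo-spherical score is polynomially less robust, and the
gap grows as the neighborhood is widened.
\end{abstract}

\section{Introduction}

The aim of this paper is to determine how much contamination a local scoring rule can withstand
when the sample space is high-dimensional. A local homogeneous score depends on the model only
through probability ratios near the observed point, so the normalization constant is never
computed~\cite{DLP}. The pseudo-likelihood~\cite{Besag} is the best known example.

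Kanamori and Takenouchi~\cite{KT} constructed such scores from convex potentials attached to
the neighborhoods of a graph. One of their new examples is the local pseudo-spherical (PS)
score. They suggested that it may inherit the robustness of the ordinary PS score~\cite{FE},
and raised the general problem of relating robustness to the neighborhood system. In their
experiments wider neighborhoods gave better estimates, in line with the asymptotic theory of
composite likelihoods~\cite{LJ}.

Several related problems have been studied. Efficiency and sample complexity of the
pseudo-likelihood are treated in \cite{DDDK,KHR}, and local scores are connected with Stein
operators in \cite{NY}. Takenouchi~\cite{T26} obtained bounded influence functions for
divergences localized by the empirical distribution. For Ising models under Dobrushin's
condition, an algorithm based on robust mean estimation tolerates a constant fraction of
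outliers~\cite{DKSS}. The closest precedent for our results is the observation that, in
one-dimensional scale models, a single observation can create a spurious global minimum of the
ordinary PS criterion~\cite{JHHB,KMB}. To our knowledge, no dimension-dependent guarantee,
positive or negative, has been given for the local PS score.

In this paper, we consider Boltzmann machines on $\{\pm1\}^D$ and neighborhoods of Hamming
radius $k$. Let $N$ be the number of neighbors of a point, let $\gamma>0$ be the power of the
score, and put
\begin{align}
 \label{eqn:threshold}
 \beta=\frac{\gamma}{1+\gamma},\qquad
 \eps_D=\frac{k\beta(1-\beta)}{8}\,\frac{\log^2D}{DN^{\beta}}
 \asymp\frac{\log^2D}{D^{1+k\beta}}.
\end{align}
We prove that the local PS estimator collapses at a contamination level of order $\eps_D$, and
not before (Theorem~\ref{thm:general}). For uniform data the threshold is $(1+o(1))\eps_D$, and
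we identify the collapsed estimator (Theorem~\ref{thm:uniform}). On clean data, with a bound on
the rows of the parameter, there is a corresponding transition at a sample size of order
$1/\eps_D$ (Theorem~\ref{thm:sample}). If $k\beta>1$, this size is polynomially larger than the
number of parameters. The influence function does not reveal these effects, since at the
uniform distribution it equals that of the maximum likelihood estimator.

Section~\ref{sec:prelim} fixes the setting. In Section~\ref{sec:bounds}, we estimate what a
parameter loses on the true distribution and what it can gain at one point. These estimates are
applied to contamination in Section~\ref{sec:contamination} and to finite samples in
Section~\ref{sec:sample}. Section~\ref{sec:examples} compares three local scores, and
Section~\ref{sec:conclusion} describes what remains open. Two longer calculations are placed in
the appendices.

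\section{Preliminaries}
\label{sec:prelim}

We begin with notation. Let $\mathcal{Y}=\{\pm1\}^D$ and $[D]=\{1,\ldots,D\}$. For
$K\subset[D]$, the point $y^K$ is obtained from $y$ by reversing the signs in $K$. The
Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $A_i$ is the $i$th row of
a matrix $A$. Let $\Theta$ be the set of symmetric $D$ by $D$ matrices with zero diagonal, and
let
\begin{align*}
 \Theta_1=\{W\in\Theta\,|\,\|W_i\|\le1\text{ for all }i\}.
\end{align*}
The integer $k\ge1$ and the numbers $\gamma>0$ and $\kappa\in[0,1/2)$ are fixed, while
$D\to\infty$. Positive constants $c,C$ depend only on $k,\gamma,\kappa$ and may change from
line to line. Inequalities are asserted for sufficiently large $D$. We write
$\chi(s)=\min\{s^2,1\}$, so that $\chi(s+s')\le2\chi(s)+2\chi(s')$.

\subsection{Boltzmann Machines}

For $W\in\Theta$, let $f_W(y)=\exp(y^TWy)$, and let $q_W$ be its normalization. The true
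distribution is $p=q_{W^*}$, and we always assume Dobrushin's condition in the form
\begin{align*}
 \max_i\sum_j|W^*_{ij}|\le\kappa<\frac12.
\end{align*}
Then $\Ebb_p[y]=0$ and
\begin{align}
 \label{eqn:finite-energy}
 e^{-2|K|}\le p(y^K)/p(y)\le e^{2|K|}.
\end{align}
We use two known properties of such models. For all nonzero $a\in\Rbb^D$ and all $s>0$,
\begin{align}
 \label{eqn:subgauss}
 \Pr(|a^Ty|>s)\le2\exp(-cs^2/\|a\|^2),\qquad \Ebb_p(a^Ty)^2\ge c\|a\|^2.
\end{align}
The first is from \cite{GSS} and the second from \cite{DDDK}. Both are recorded in Section~2 of
\cite{DKSS}. By the Paley--Zygmund inequality, they imply
\begin{align}
 \label{eqn:smallball}
 \Pr(|a^Ty|\ge c\|a\|)\ge c.
\end{align}

\subsection{Local Pseudo-spherical Score}

Let $\mathcal{I}=\{I\subset[D]\,|\,1\le|I|\le k\}$ and $N=|\mathcal{I}|\sim D^k/k!$. The
neighbors of $y$ are $b(y)=\{y^I\,|\,I\in\mathcal{I}\}$. The local PS score~\cite{KT} is
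\begin{align*}
 S(y,f)=-\sum_{z\in b(y)}\bigg(\sum_{y'\in b(z)}
 \Big(\frac{f(y')}{f(y)}\Big)^{1+\gamma}\bigg)^{-\beta}.
\end{align*}
It is the proper homogeneous score with potential $\sum_z\|f_{b(z)}\|_{1+\gamma}$.

It is convenient to rescale the parameter. Throughout the paper,
\begin{align*}
 A=4(1+\gamma)W,\qquad A^*=4(1+\gamma)W^*,\qquad \Delta=A-A^*,
\end{align*}
and the same convention applies to estimators. For any $A\in\Theta$, define
\begin{align*}
 x_K^A(y)=\tfrac14\big\{(y^K)^TAy^K-y^TAy\big\}=-\sum_{i\in K,\,j\notin K}A_{ij}y_iy_j,
\end{align*}
and abbreviate $x^A_{\{i\}}$ to $x^A_i$. Then $(f_W(y^K)/f_W(y))^{1+\gamma}=\exp x_K^A(y)$.
Let $\Ebb_I$ and $\Ebb_J$ denote averages over independent uniform elements $I,J$ of
$\mathcal{I}$. We obtain
\begin{align*}
 S(y,f_W)=-N^{1-\beta}g_A(y),\qquad
 g_A(y)=\Ebb_I\big[V_I(y)^{-\beta}\big],\qquad
 V_I(y)=\Ebb_J\exp x^A_{I\triangle J}(y),
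\end{align*}
where $\triangle$ is the symmetric difference. We call $g_A(y)$ the gain. The term $J=I$ shows
that $NV_I\ge1$, and hence $0<g_A\le N^\beta$. Since $|x_K^{A^*}|\le C|K|$, we also have
$g_{A^*}\le C$. Finally, for $i\ne j$ we put
\begin{align*}
 \theta=\Pr(|I\cap\{i,j\}|=1)=(2k+o(1))/D.
\end{align*}

\section{Divergence and Gain}
\label{sec:bounds}

In this section, we compare the loss of a parameter on $p$ with its gain at a single point. Put
\begin{align*}
 T_0=\tfrac12\log D,\qquad T_\pm=T_0\pm\sqrt{\log D},\qquad \tau=e^{-\sqrt{\log D}},\qquad
 L_0=\frac{k\beta(1-\beta)}{2D}\,T_0^2=\eps_DN^\beta.
\end{align*}
For $v\in\mathcal{Y}$, the perturbation that will cause the collapse is
\begin{align*}
 \Delta^v=\frac{T_+}{D}(vv^T-\Id).
\end{align*}
The size of a general perturbation is measured by
$\rho(\Delta)=\sum_i\min\{\|\Delta_i\|^2,1\}$. Note that $\rho(\Delta)\le\|\Delta\|_F^2$, with
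equality if $\rho(\Delta)<1$.

\subsection{Loss on the True Distribution}

The composite local Bregman divergence between $p$ and $f_W$ equals $N^{1-\beta}L(\Delta)$,
where
\begin{align*}
 L(\Delta)=\Ebb_p[g_{A^*}]-\Ebb_p[g_{A^*+\Delta}].
\end{align*}
Let us group the terms of the expected score by the center $z$. Let $\nu_z$ be the distribution
on $\mathcal{I}$ proportional to $p(z^I)^{1+\gamma}$, and let
$w(z)=(\Ebb_I\exp x_I^{A^*}(z))^{1-\beta}$. As a function of $I$, the value
$f_W(z^I)^{1+\gamma}$ is proportional to $\nu_z(I)e^{x_I}$, where $x_I=x_I^\Delta(z)$. Hence,
\begin{align}
 \label{eqn:L}
 L(\Delta)=\Ebb_{z\sim p}[w(z)\ell(z)],\qquad
 \ell(z)=1-\frac{U}{V^\beta},\quad U=\Ebb_{\nu_z}e^{\beta x_I},\quad V=\Ebb_{\nu_z}e^{x_I}.
\end{align}
Both $w(z)$ and $N\nu_z(I)$ lie in $[c,C]$, and they equal $1$ if $W^*=0$. Jensen's inequality
gives $0\le\ell\le1$.

Let $\omega(s)=1-\beta+\beta e^s-e^{\beta s}$, which satisfies
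$c\chi(s)\le\omega(s)\le Cs^2e^{|s|}$. We have $\ell=\Ebb_{\nu_z}\omega(x_I-\log V)$. Moreover,
$V^\beta\le1-\beta+\beta V$ gives
$\Ebb_{\nu_z}\omega(x_I)=1-\beta+\beta V-(1-\ell)V^\beta\ge(1-\beta)\ell$. Therefore,
\begin{align}
 \label{eqn:ell}
 c\,\Ebb_I\chi(x_I-\log V)\le\ell(z)\le C\,\Ebb_I\big[x_I^2e^{|x_I|}\big].
\end{align}

\begin{lemma}
 \label{lem:cost}
 We have $L(\Delta)\ge c\rho(\Delta)/D$ for all $\Delta\in\Theta$, and $L(\Delta^v)\le CL_0$
 for all $v\in\mathcal{Y}$.
\end{lemma}
\begin{proof}
 Choose distinct $i,j$ and a set $K\subset[D]\setminus\{i,j\}$ of size $k-1$ uniformly at
 random. Each of $K\cup\{i\}$ and $K\cup\{j\}$ is a uniform $k$-set, and the $k$-sets form a
 fraction $1-o(1)$ of $\mathcal{I}$. Thus, \eqref{eqn:ell} gives
 $\ell(z)\ge c\,\Ebb\chi(x_{K\cup\{i\}}-x_{K\cup\{j\}})$. With $y=z^K$, we have
 \begin{align*}
  x_{K\cup\{i\}}-x_{K\cup\{j\}}=-y_iu_{ij}+y_ju_{ji},\qquad
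  u_{ij}=\sum_{l\ne i,j}\Delta_{il}y_l.
 \end{align*}
 By \eqref{eqn:finite-energy}, $p(z)\ge cp(y)$, and each value of $(y_i,y_j)$ has conditional
 probability at least $c$ given the other coordinates. For one of these values, the above
 difference is at least $|u_{ij}|$ in absolute value. Using \eqref{eqn:smallball}, we obtain
 \begin{align*}
  L(\Delta)\ge c\,\Ebb_{i,j}\Ebb_p\chi(u_{ij})
  \ge c\,\Ebb_{i,j}\min\{\|\Delta_i\|^2-\Delta_{ij}^2,1\}.
 \end{align*}
 For each $i$, at most one $j$ has $\Delta_{ij}^2>\|\Delta_i\|^2/2$. This proves the first
 claim.

 For $\Delta=\Delta^v$, we have $|x_I|\le kT_+(|v^Tz|+k)/D$. Then \eqref{eqn:subgauss} and
 \eqref{eqn:ell} give $L(\Delta^v)\le CT_+^2/D$.
\end{proof}

For uniform data the constants can be made exact. The proof is given in
Appendix~\ref{app:uniform}.

\begin{lemma}
 \label{lem:uniform}
 Suppose $W^*=0$. Then $L(\Delta^v)=(1+o(1))L_0$, and uniformly in $\Delta\in\Theta$,
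 \begin{align*}
  L(\Delta)\ge(1-o(1))\,L_0\,\frac{\min\{\|\Delta\|_F^2,\log^3D\}}{T_0^2}.
 \end{align*}
\end{lemma}

\subsection{Gain at a Single Point}

The gain at $y$ can be of order $N^\beta$ only if many of the local fields
$r_i=y_i(\Delta y)_i$ reach approximately $T_0$. Define
\begin{align*}
 B=\{i\,|\,\|\Delta_i\|>1\},\qquad \alpha(y)=\frac1D\,|\{i\notin B\,|\,r_i\ge T_-\}|.
\end{align*}
Since $r_i^2\le D\|\Delta_i\|^2$, we have
\begin{align}
 \label{eqn:alpha}
 |B|\le\rho(\Delta),\qquad \alpha(y)T_-^2\le\frac1D\sum_{i\notin B}r_i^2\le\rho(\Delta).
\end{align}

\begin{lemma}
 \label{lem:gain}
 If $\rho(\Delta)\le\log^3D$, then $N^{-\beta}g_{A^*+\Delta}(y)\le\alpha(y)+C\tau^\beta$ for
 all $y$. Moreover, $N^{-\beta}g_{A^*+\Delta^v}(v)=1-o(1)$ uniformly in $v$.
\end{lemma}
\begin{proof}
 Let $G$ be the set of $i\notin B$ that belong to some $I\in\mathcal{I}$ with
 $NV_I(y)\le1/\tau$. A uniform element of a uniform $I$ is uniform on $[D]$. Hence,
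 \begin{align*}
  N^{-\beta}g_A(y)=\Ebb_I(NV_I)^{-\beta}\le\tau^\beta+\Pr(I\subset G\cup B)
  \le\tau^\beta+\frac{|G|+|B|}{D}.
 \end{align*}
 If $r_i\ge T_-$ for all $i\in G$, then $|G|/D\le\alpha(y)$, and the first claim follows.

 Otherwise, take $i\in G$ with $r_i<T_-$, and take $I\ni i$ with $NV_I\le1/\tau$. For every
 $j\notin I$, the set $J=I\triangle\{i,j\}$ belongs to $\mathcal{I}$, and
 \begin{align*}
  x^A_{\{i,j\}}(y)=-r_i-r_j+2\Delta_{ij}y_iy_j+x^{A^*}_{\{i,j\}}(y)\ge-r_i-r_j-C.
 \end{align*}
 Thus $\sum_{j\notin I}e^{-r_i-r_j}\le C/\tau$. Since $e^{2T_-}=D\tau^2$, at most $k+C\tau D$
 indices $j$ have $r_j<T_-$. This gives $\alpha(y)\ge1-C\tau$, and the first claim follows from
 $g_A\le N^\beta$.

 For the second claim, note that $x_K^{A^*+\Delta^v}(v)\le-T_+|K|+C$ if $|K|\le2k$. Let
 $|I|=k$. There are at most $2^kD^j$ sets $J\ne I$ in $\mathcal{I}$ with $|J\setminus I|=j$, and
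 each satisfies $|I\triangle J|\ge\max\{2j,1\}$. Therefore,
 \begin{align*}
  NV_I(v)\le1+Ce^{-T_+}+C\sum_{j=1}^k(De^{-2T_+})^j=1+o(1).
 \end{align*}
 Such sets $I$ form a fraction $1-o(1)$ of $\mathcal{I}$.
\end{proof}

\section{Contamination and Neighborhood Systems}
\label{sec:contamination}

Suppose that the data follow $(1-\eps)p+\eps\mu$, where $\mu$ is an arbitrary distribution on
$\mathcal{Y}$. Let $\widehat{W}$ minimize the expected score over $\Theta$. To avoid questions
of existence, we allow $\widehat{W}$ to be any matrix whose expected score is within $D^{-2}$
of the infimum. The statements and proofs of this section also hold with $\Theta_1$ in place of
$\Theta$.

Let $\eps=\lambda\eps_D$ with a fixed $\lambda>0$. Up to an additive constant, the expected
score is $-N^{1-\beta}L_0F(\Delta)$, where
\begin{align*}
 F(\Delta)=\lambda N^{-\beta}\Ebb_\mu[g_{A^*+\Delta}]-(1-\eps)\frac{L(\Delta)}{L_0}.
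\end{align*}
Thus $F(\widehat\Delta)\ge\sup F-O(1/D)$, and $F(0)>0$. Put
$R(\Delta)=\min\{\rho(\Delta),\log^3D\}/T_0^2$. Lemma~\ref{lem:gain}, \eqref{eqn:alpha} and
$g_A\le N^\beta$ give, uniformly in $\Delta$ and $\mu$,
\begin{align}
 \label{eqn:F}
 F(\Delta)\le(\lambda+o(1))R(\Delta)-(1-\eps)\frac{L(\Delta)}{L_0}+C\lambda\tau^\beta.
\end{align}

\subsection{Weakly Dependent Data}

We first locate the threshold up to constant factors.

\begin{theorem}
 \label{thm:general}
 There are constants $0<\lambda_0\le\lambda_1$, depending only on $k,\gamma,\kappa$, such that
 the following holds for $\eps=\lambda\eps_D$.
 \begin{enumerate}
  \item If $\lambda\le\lambda_0$, then $\|\widehat{W}-W^*\|_F\to0$ uniformly in $\mu$.
  \item If $\lambda\ge\lambda_1$ and $\mu$ is the point mass at any $v\in\mathcal{Y}$, then the
        total variation distance between $p$ and $q_{\widehat{W}}$ tends to $1$, and
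        $\mathrm{KL}(p\,\|\,q_{\widehat{W}})\ge cD\log D$.
 \end{enumerate}
\end{theorem}
\begin{proof}
 By Lemma~\ref{lem:cost}, $L(\Delta)/L_0\ge c_1R(\Delta)$ for a constant $c_1>0$. Set
 $\lambda_0=c_1/2$. For $\lambda\le\lambda_0$, \eqref{eqn:F} and
 $F(\widehat\Delta)\ge-O(1/D)$ give $R(\widehat\Delta)=O(\tau^\beta)=o(T_0^{-2})$. Hence
 $\rho(\widehat\Delta)\to0$, which proves the first part.

 Now let $\mu$ be the point mass at $v$. Lemmas~\ref{lem:cost} and~\ref{lem:gain} give
 \begin{align*}
  F(\widehat\Delta)\ge F(\Delta^v)-o(1)\ge\lambda-C_1-o(1),
 \end{align*}
 where $C_1$ does not depend on $\lambda$. The first term of $F$ is at most $\lambda$, so
 $L(\widehat\Delta)\le(C_1+o(1))L_0$. Hence $\rho:=\rho(\widehat\Delta)\le CT_0^2$, again with
 $C$ independent of $\lambda$. Lemma~\ref{lem:gain} now yields
 $\alpha:=\alpha(v)\ge1-C_1/\lambda-o(1)$. If $\lambda_1$ is large enough, \eqref{eqn:alpha}
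 and the Cauchy--Schwarz inequality give
 \begin{align}
  \label{eqn:sum-fields}
  \sum_{i\notin B}v_i(\widehat\Delta v)_i\ge D\big(\alpha T_--\sqrt{(1-\alpha)\rho}\big)
  \ge DT_0/2.
 \end{align}

 Let $\Delta'$ be $\widehat\Delta$ with its $B\times B$ block replaced by zero. Then
 $\|\Delta'\|_F^2\le2\rho$. For $y\in\mathcal{Y}$, let $y'$ agree with $y$ on $B$ and with $v$
 elsewhere. The number $y'^T\Delta'y'$ differs from the left side of \eqref{eqn:sum-fields} by
 $O(\sqrt{D|B|}\,\|\Delta'\|_F)=o(D)$. The $B\times B$ block contributes equally at $y$ and
 $y'$, and the quadratic form of $W^*$ is bounded by $D/2$ on $\mathcal{Y}$. Therefore,
 \begin{align*}
  -\log q_{\widehat{W}}(y)\ge\log\frac{q_{\widehat{W}}(y')}{q_{\widehat{W}}(y)}
  \ge cD\log D-|y^T\Delta'y|.
 \end{align*}
 By \eqref{eqn:subgauss},
 $\Ebb_p|y^T\Delta'y|\le\sqrt{D}\,\Ebb_p\|\Delta'y\|\le C\sqrt{D}\log D$. The entropy of $p$ is
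 at most $D\log2$, so the bound on the Kullback--Leibler divergence follows. Finally, the set
 $\{y\,|\,|y^T\Delta'y|\le D\}$ has probability $1-o(1)$ under $p$, and probability at most
 $2^De^{D-cD\log D}$ under $q_{\widehat{W}}$.
\end{proof}

Since $\mu$ may itself contain a multiple of $p$, the first part covers all smaller fractions
as well. In the second part, the expected log-loss of the fitted model exceeds that of the
uniform distribution by an unbounded factor.

\subsection{Uniform Data}

For $W^*=0$, the two constants merge and the collapsed estimator can be written down.

\begin{theorem}
 \label{thm:uniform}
 Suppose $W^*=0$ and $\eps=\lambda\eps_D$.
 \begin{enumerate}
  \item If $\lambda<1$, then $\|\widehat{W}\|_F\to0$ uniformly in $\mu$.
  \item If $\lambda>1$ and $\mu$ is the point mass at $v$, then
        \begin{align*}
         \Big\|\widehat{W}-\frac{\log D}{8(1+\gamma)D}\,vv^T\Big\|_F=o(\log D).
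        \end{align*}
        Consequently, $q_{\widehat{W}}$ puts mass $1-o(1)$ on the points within Hamming
        distance $o(D)$ of $v$ or $-v$.
 \end{enumerate}
\end{theorem}
\begin{proof}
 Lemma~\ref{lem:uniform} gives $L(\Delta)/L_0\ge(1-o(1))R(\Delta)$. The first part follows from
 \eqref{eqn:F} as before.

 For the second part, Lemmas~\ref{lem:uniform} and~\ref{lem:gain} give
 $F(\widehat\Delta)\ge\lambda-1-o(1)$. Hence $L(\widehat\Delta)\le(1+o(1))L_0$, and so
 $\|\widehat\Delta\|_F\le(1+o(1))T_0$. Put $\alpha=\alpha(v)$. The same lemmas and
 \eqref{eqn:alpha} yield
 \begin{align*}
  \lambda-1-o(1)\le F(\widehat\Delta)
  \le\lambda\alpha-\|\widehat\Delta\|_F^2/T_0^2+o(1)\le(\lambda-1)\alpha+o(1).
 \end{align*}
 Thus $\alpha\to1$. By the Cauchy--Schwarz inequality,
 \begin{align*}
  v^T\widehat\Delta v\ge D\big(\alpha T_--\sqrt{1-\alpha}\,\|\widehat\Delta\|_F\big)
  =(1-o(1))DT_0.
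 \end{align*}
 It follows that
 \begin{align*}
  \|\widehat\Delta-T_0vv^T/D\|_F^2
  =\|\widehat\Delta\|_F^2-2T_0\,v^T\widehat\Delta v/D+T_0^2=o(T_0^2),
 \end{align*}
 which is the stated approximation. It implies that, uniformly in $y$,
 \begin{align*}
  y^T\widehat{W}y=\frac{D\log D}{8(1+\gamma)}\big\{(v^Ty/D)^2+o(1)\big\}.
 \end{align*}
 For fixed $\eta\in(0,1)$, the set $\{y\,|\,|v^Ty|\le(1-\eta)D\}$ therefore has mass at most
 $2^De^{-c\eta D\log D}$.
\end{proof}

\section{Sample Size}
\label{sec:sample}

In a sample of size $n$, every observation is an atom of weight at least $1/n$. This suggests
that the observations themselves act as outliers when $1/n$ exceeds $\eps_D$. We now prove it.

Let $y(1),\ldots,y(n)$ be independent samples from $p$, where $D\le n\le D^{O(1)}$, and let
$\widehat\Ebb$ denote the empirical mean. Let $\widehat{W}_n$ be any minimizer of the empirical
local PS score over the compact set $\Theta_1$. With probability tending to one,
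\begin{align}
 \label{eqn:signed}
 \Big\|\sum_{t\in Q}\pm y(t)\Big\|^2\le C|Q|(D+|Q|\log n)
\end{align}
holds for all $Q\subset[n]$ and all choices of signs. Indeed, by \eqref{eqn:subgauss}, the inner
product of such a sum with a unit vector is sub-Gaussian with variance factor $C|Q|$. It
suffices to take a union bound over a $1/2$-net of the sphere with at most $5^D$ points, and
over the at most $(2n)^{j}$ signed subsets of each size $j$.

The next lemma bounds the empirical gain of every parameter. It is proved in
Appendix~\ref{app:empirical}.

\begin{lemma}
 \label{lem:empirical}
 For each $\delta\in(0,1]$, there are a constant $C_\delta$ and a random variable
 $Z=O_P(D^{1+\delta}/n)$ such that, with probability tending to one, all $W\in\Theta_1$ satisfy
 \begin{align*}
  \widehat\Ebb g_A-\widehat\Ebb g_{A^*}
  \le\Big(\frac{C_\delta}{n\eps_D}-c\Big)\frac{\|\Delta\|_F^2}{D}+Z.
 \end{align*}
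\end{lemma}

In the opposite direction, we store part of the sample by the Hebbian rule of
Hopfield~\cite{Hopfield}. The estimate of the cross terms is the usual one for associative
memories; see \cite{MPRV}.

\begin{lemma}
 \label{lem:hebb}
 With probability tending to one, some $W\in\Theta_1$ satisfies
 $\widehat\Ebb g_A\ge c/(n\eps_D)$.
\end{lemma}
\begin{proof}
 Let $m=\lfloor c_2D/\log^2D\rfloor$ and
 \begin{align*}
  A=\frac{2\log N}{D}\sum_{t=1}^m\big(y(t)y(t)^T-\Id\big).
 \end{align*}
 By \eqref{eqn:signed}, $\|A_i\|\le C\sqrt{m/D}\,\log D$. Hence $W\in\Theta_1$ if the constant
 $c_2$ is small enough. For $t\le m$, we have
 \begin{align*}
  x_i^A(y(t))=-\frac{2\log N}{D}\big(D-m+y_i(t)\zeta_{ti}\big),\qquad
  \zeta_{ti}=\sum_{s\le m,\,s\ne t}y_i(s)\,y(s)^Ty(t).
 \end{align*}
 Given $y(t)$, the summands of $\zeta_{ti}$ are independent and have sub-Gaussian norm at most
 $C\sqrt{D}$. Their mean is $(\Sigma y(t))_i$, where the rows of $\Sigma=\Ebb_p[yy^T]$ have
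 norm at most $C$. Thus, by \eqref{eqn:subgauss} and a union bound, with probability tending to
 one,
 \begin{align*}
  \max_{t,i}|\zeta_{ti}|\le C(m+\sqrt{mD})\sqrt{\log D}=o(D).
 \end{align*}
 All entries of $A$ are $o(1)$. It follows that
 $x_K^A(y(t))=\sum_{i\in K}x_i^A(y(t))+o(1)\le-\log N$ for $1\le|K|\le2k$. Hence
 $NV_I(y(t))\le2$ for all $I$ and all $t\le m$, and
 $\widehat\Ebb g_A\ge mN^\beta/(2n)\ge c/(n\eps_D)$.
\end{proof}

\begin{theorem}
 \label{thm:sample}
 \begin{enumerate}
  \item For each $\delta\in(0,1]$, there is $C'_\delta$ such that $n\ge C'_\delta/\eps_D$
        implies $\|\widehat{W}_n-W^*\|_F^2=O_P(D^{2+\delta}/n)$.
  \item There is $c>0$ such that $n\le c/\eps_D$ implies $\|\widehat{W}_n-W^*\|_F^2\ge cD$ with
        probability tending to one.
 \end{enumerate}
\end{theorem}
\begin{proof}
 The left side of Lemma~\ref{lem:empirical} is non-negative at $\widehat{W}_n$. This gives the
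 first part with $C'_\delta=2C_\delta/c$.

 For the second part, take $\delta=\beta/2$, so that $n\eps_DZ=o_P(1)$.
 Lemmas~\ref{lem:empirical} and~\ref{lem:hebb}, together with $g_{A^*}\le C$, give
 \begin{align*}
  c-Cn\eps_D\le C_\delta\|\widehat\Delta_n\|_F^2/D+o_P(1).
 \end{align*}
 The left side is at least $c/2$ when $n\eps_D$ is below a suitable constant.
\end{proof}

In the second part, the error has the order of the diameter of $\Theta_1$. Removing the
constraint does not restore consistency, since a global minimizer within Frobenius distance
$1/2$ of $W^*$ would lie in $\Theta_1$. If $k\beta>1$, we may take $\delta<k\beta-1$ in the
first part. The error then drops from order $\sqrt{D}$ to $o_P(1)$ while $n$ changes by only a
constant factor.

\section{Examples}
\label{sec:examples}

We compare the local PS score with two other scores generated by composite local Bregman
divergences in \cite{KT}.

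\subsection{Pseudo-likelihood}

The pseudo-likelihood score of radius $k$ is $\sum_{z\in b(y)}\log(1+f(z)/f(y))$. The following
benchmark comes from standard convexity and small-ball arguments; compare \cite{DDDK,KM}.

\begin{theorem}
 \label{thm:PL}
 Let $\widehat{p}$ be the empirical distribution of $n$ samples from $p$, with $\widehat{p}=p$
 if $n=\infty$. Let $\widetilde{W}$ minimize over $\Theta$ the expected pseudo-likelihood score
 under $(1-\eps)\widehat{p}+\eps\mu$. If $D(\eps+n^{-1/2})\to0$, then
 $\|\widetilde{W}-W^*\|_F=O_P(D(\eps+n^{-1/2}))$ uniformly in $\mu$.
\end{theorem}
\begin{proof}
 The score divided by $N$ is $\Ebb_I\varphi(x_I^A(y))$, where
 $\varphi(s)=\log(1+e^{s/(1+\gamma)})$. It is convex in $A$. Its derivative at $A^*$ in the
 direction $\Delta$ is bounded by $\theta\sum_{i<j}|\Delta_{ij}|\le C\|\Delta\|_F$, and has
 mean zero under $p$ by properness. Hence the gradient of the normalized objective at $A^*$ has
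 norm $\Gamma=O_P(\eps+n^{-1/2})$.

 Let $s_I^2=\sum_{i\in I,j\notin I}\Delta_{ij}^2$. Conditioning on the coordinates outside $I$
 as in Lemma~\ref{lem:cost}, we obtain $\Pr(|x_I^\Delta|\ge cs_I)\ge c$. For fixed $I$, these
 events are unions of two half-spaces in at most $kD$ variables. Since $n/D\to\infty$, the
 Vapnik--Chervonenkis inequality shows that, with probability tending to one, their empirical
 probabilities are at least $c/2$ for all $I$ and $\Delta$.

 For $|s_0|\le C$ we have $\varphi(s_0+s)-\varphi(s_0)-\varphi'(s_0)s\ge c\chi(s)$, and
 $\Ebb_Is_I^2=\theta\|\Delta\|_F^2/2$. Thus, for $\|\Delta\|_F\le1$, the objective exceeds its
 value at $A^*$ by at least $c\|\Delta\|_F^2/D-\Gamma\|\Delta\|_F$. If $D\Gamma<c$, convexity
 shows that a minimizer exists and that every minimizer satisfies
 $\|\Delta\|_F\le D\Gamma/c$.
\end{proof}

\subsection{Local Density-Power Score}

For $k=1$, the local density-power score of \cite{KT} is
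\begin{align*}
 \sum_{i=1}^D\big\{\beta e^{x_i^A(y)}-e^{-\beta x_i^A(y)}\big\}.
\end{align*}
It is unbounded below, and its threshold is exponentially small. Define
\begin{align*}
 h=\max_s\{\beta s-\log\cosh s\}
 =\frac{1+\beta}{2}\log(1+\beta)+\frac{1-\beta}{2}\log(1-\beta).
\end{align*}

\begin{theorem}
 \label{thm:DP}
 Suppose $W^*=0$ and $\eps=e^{-aD}$ with a fixed $a>0$. Let $\widehat{W}\in\Theta$ be defined
 as in Section~\ref{sec:contamination} for the above score. If $a>h$, then
 $\|\widehat{W}\|_F\to0$ uniformly in $\mu$. If $a<h$ and $\mu$ is a point mass, then
 $\|\widehat{W}\|_F\ge c\sqrt{D}$.
\end{theorem}
\begin{proof}
 Let $M_i=\Ebb_pe^{x_i^A}=\prod_j\cosh A_{ij}$ and $M=\sum_i(M_i-1)\ge\|A\|_F^2/2$. The law of
 $x_i^A$ is symmetric, so $\Ebb_pe^{-\beta x_i^A}-1\le\beta^2(M_i-1)$. For every $y$, we have
 $e^{-\beta x_i^A(y)}\le\prod_je^{\beta|A_{ij}|}\le e^{hD}M_i$. Hence the expected score at $A$
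 exceeds that at $0$ by at least
 \begin{align*}
  (1-\eps)\beta(1-\beta)M-\eps e^{hD}(M+D).
 \end{align*}
 This proves the first claim.

 For the second, let $\mu$ be the point mass at $v$, and take $A=s(vv^T-\Id)$ with
 $\tanh s=\beta$. The expected score is at most
 $D(\cosh s)^{D-1}(2-\eps e^{h(D-1)})\le-e^{cD}$. On the other hand, the score of any parameter
 is at least $-D\exp(\sqrt{D}\|A\|_F)$.
\end{proof}

\subsection{Choice of Power and Radius}

The Boltzmann machine experiments in \cite{KT} use the local PS score with $k=1$ and
$\gamma=1,3$. For these values, \eqref{eqn:threshold} becomes
\begin{align*}
 \eps_D=\frac{\log^2D}{32D^{3/2}}\quad\text{and}\quad\eps_D=\frac{3\log^2D}{128D^{7/4}},
\end{align*}
respectively. The score with $k=1$ is not strictly proper on the set of all distributions, and
this is repaired in \cite{KT} by passing to $k=2$. The repair has a statistical price. For
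$k=2$ and $\gamma=3$, Theorem~\ref{thm:sample} shows that order $D^{5/2}/\log^2D$ samples are
necessary and sufficient for consistency over $\Theta_1$. By Theorem~\ref{thm:PL}, the
pseudo-likelihood of any fixed radius is consistent as soon as $n/D^2\to\infty$.

First-order asymptotics in a fixed dimension cannot detect this price. For $W^*=0$ and a fixed
large $D$, expansion at $A=0$ gives
\begin{align*}
 g_A(v)&=1+2\beta\theta(1-\theta)\sum_{i<j}A_{ij}v_iv_j+O(\|A\|_F^2),\\
 L(A)&=\tfrac12\beta(1-\beta)\theta(1-\theta)\sum_{i<j}A_{ij}^2+O(\|A\|_F^3).
\end{align*}
Hence the influence function of $\widehat{W}_{ij}$ at $v$ is $v_iv_j/2$ for all $k$ and
$\gamma$. This is also the influence function of the maximum likelihood estimator.

\section{Conclusion}
\label{sec:conclusion}

We determined when the local PS estimator of a Boltzmann machine collapses. Storing one point
costs order $\log^2D/D$ in normalized divergence and is rewarded by $N^{\gamma/(1+\gamma)}$
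times the weight of that point. The balance of these quantities gives both the critical
contamination level and the critical sample size. Both become worse as the power or the radius
increases.

The results have some limits. They concern global minimizers, and they do not describe a local
search started near the truth. They are asymptotic, with slowly vanishing error terms, and
should not be read as numerical predictions for small $D$. The exact constant is proved only
for uniform data, and the upper bound on the sample size only over $\Theta_1$. The
unconstrained sample complexity remains open. It would also be useful to analyze powers
$\gamma$ that decrease with $D$, and constraints on the $\ell_1$ norms of the rows, which
exclude the collapsed solution.

\appendix

\section{Proof of Lemma~\ref{lem:uniform}}
\label{app:uniform}

Here $z$ is uniform on $\mathcal{Y}$, and in \eqref{eqn:L} we have $w=1$ and $\nu_z$ uniform.
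Put $a=(\log D)^{1/4}$. We call $\Delta$ moderate if $\|\Delta\|_F^2\le\log^3D$ and
$\max_i\|\Delta_i\|\le a$.

Suppose that $\Delta$ is moderate. We have $\Ebb_I\omega(x_I)=\beta(V-1)-(U-1)$ and
\begin{align*}
 |\ell-\Ebb_I\omega(x_I)|\le C\{(U-1)^2+(V-1)^2\}.
\end{align*}
This follows from Taylor's theorem near $(U,V)=(1,1)$, and from $0\le\ell\le1$ elsewhere. Let
$\|\cdot\|_2$ denote the $L^2$ norm in $z$. Since
$\Ebb_Ix_I=-\theta\sum_{i<j}\Delta_{ij}z_iz_j$, we have $\|\Ebb_Ix_I\|_2\le C\|\Delta\|_F/D$.
The variable $x_I$ has sub-Gaussian norm at most $C\sigma_I$, where
$\sigma_I^2=\sum_{i\in I}\|\Delta_i\|^2\le ka^2$. Minkowski's inequality gives
\begin{align*}
 \|\Ebb_I(e^{x_I}-1-x_I)\|_2\le C\,\Ebb_I\big[\sigma_I^2e^{C\sigma_I^2}\big]
 \le D^{-1+o(1)}\|\Delta\|_F^2.
\end{align*}
Thus $\|V-1\|_2^2\le D^{-3/2}\|\Delta\|_F^2$, and the same argument applies to $U$. Writing
$\Ebb$ for the expectation over both $z$ and $I$, we obtain
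\begin{align}
 \label{eqn:expansion}
 L(\Delta)=\Ebb\,\omega(x_I)+O(D^{-3/2}\|\Delta\|_F^2).
\end{align}
The law of $x_I$ is symmetric, because $x_I^\Delta(z^I)=-x_I^\Delta(z)$. Therefore,
\begin{align}
 \label{eqn:series}
 \Ebb\,\omega(x_I)=\sum_{j\ge1}(\beta-\beta^{2j})\frac{\Ebb x_I^{2j}}{(2j)!}
 \ge\beta(1-\beta)\,\Ebb[\cosh x_I-1].
\end{align}
Since $\Ebb x_I^2=\theta\|\Delta\|_F^2/2=(k+o(1))\|\Delta\|_F^2/D$, the lower bound follows for
moderate $\Delta$. The matrix $\Delta^v$ is moderate and has
$\|\Delta^v\|_F=(1+o(1))T_0$. For this matrix, the terms $j\ge2$ in \eqref{eqn:series} sum to
$O(T_0^4/D^2)$. Hence $L(\Delta^v)=(1+o(1))L_0$.

Next, we show that $L(s\Delta)$ is non-decreasing in $s\ge0$. For each $z$, the function
$\Lambda(s)=\log\Ebb_Ie^{sx_I}$ is convex. At $s\Delta$, we have
$\log(1-\ell)=\Lambda(\beta s)-\beta\Lambda(s)$, whose derivative
$\beta\{\Lambda'(\beta s)-\Lambda'(s)\}$ is non-positive.

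A matrix that is not moderate can thus be scaled down to the boundary of the moderate set
without increasing $L$. If the scaled matrix has squared Frobenius norm $\log^3D$, we are done.
Otherwise, one of its rows, say row $i$, has norm $a$. Then $\Pr(i\in I)\ge1/D$ and
$\Ebb[x_I^2\,|\,i\in I]\ge a^2/2$. Since $\cosh\sqrt{s}$ is convex in $s$,
\eqref{eqn:expansion} and \eqref{eqn:series} give
\begin{align*}
 L(\Delta)\ge\frac{c}{D}\big\{\cosh(a/\sqrt2)-1\big\}-O(D^{-3/2}\log^3D).
\end{align*}
This exceeds every fixed multiple of $\log^3D/D$, which completes the proof.\qed

\section{Proof of Lemma~\ref{lem:empirical}}
\label{app:empirical}

For $W\in\Theta_1$, the rows of $\Delta$ have norm at most $C$. Hence Lemma~\ref{lem:cost}
gives $L(\Delta)\ge c\|\Delta\|_F^2/D$. Put $\sigma_K^2=\sum_{i\in K}\|\Delta_i\|^2$, so that
$\Ebb_{I,J}\sigma_{I\triangle J}^2\le2k\|\Delta\|_F^2/D$. Fix a constant $\eta>0$ such that
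$\eta\,\Ebb_{I,J}\sigma_{I\triangle J}^2\le L(\Delta)/2$ for all $W\in\Theta_1$.

\paragraph{Truncation.}
Let $u=(\delta/6)\log D$. Define $\widetilde{V}_I$ and $\widetilde{g}_A$ in the same way as
$V_I$ and $g_A$, with each $x^A_{I\triangle J}$ clipped to $[-u,u]$. Then
$\widetilde{g}_{A^*}=g_{A^*}$ and $\widetilde{V}_I\ge e^{-u}\ge1/N$.

Let $\pi_I(y)$ be the fraction of $J$ with $x^A_{I\triangle J}(y)<-u$. We have
$\widetilde{V}_I\le V_I+\pi_Ie^{-u}$, and hence $V_I\ge(1-\pi_I)\widetilde{V}_I$. If
$\pi_I\le1/2$, then $V_I^{-\beta}\le(1+2\pi_I)\widetilde{V}_I^{-\beta}$. If $\pi_I>1/2$, then
$V_I^{-\beta}\le2\pi_IN^\beta$. Consequently,
\begin{align}
 \label{eqn:truncate}
 g_A\le\widetilde{g}_A+2N^\beta\Ebb_I\pi_I.
\end{align}
In the other direction, $\widetilde{V}_I\ge V_I$ unless some $J$ has $x^A_{I\triangle J}>u$. By
\eqref{eqn:subgauss}, this event has probability at most $CNe^{-cu^2}$. Since $n$ is polynomial
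in $D$, we obtain
\begin{align}
 \label{eqn:bias}
 \Ebb_p\widetilde{g}_A\le\Ebb_pg_A+1/n.
\end{align}

\paragraph{Large local fields.}
Assume \eqref{eqn:signed}, and let $|K|\le2k$. If $x_K^A(y)<-u$, then $|x_K^\Delta(y)|>u/2$.
Hence, for some $i\in K$, the vector $a$ obtained from $\Delta_i$ by setting its entries in $K$
to zero satisfies $|a^Ty|>u/(4k)$. For this $a$, let $Q=\{t\,|\,|a^Ty(t)|>u/(4k)\}$. Applying
\eqref{eqn:signed} with the signs of $a^Ty(t)$ gives
\begin{align*}
 |Q|u^2\le C\|a\|^2(D+|Q|\log n).
\end{align*}
As $\|a\|\le C$ and $\log n=o(u^2)$, it follows that $|Q|\le CD\|\Delta_i\|^2/u^2$. We sum over
$i\in K$ and average over $K=I\triangle J$. The result is
\begin{align}
 \label{eqn:tail}
 2N^\beta\,\widehat\Ebb\,\Ebb_I\pi_I\le\frac{CN^\beta\|\Delta\|_F^2}{nu^2}
 =\frac{C_\delta}{n\eps_D}\,\frac{\|\Delta\|_F^2}{D}.
\end{align}

\paragraph{The truncated process.}
Define
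\begin{align*}
 Z_0=\sup_{W\in\Theta_1}\Big\{(\widehat\Ebb-\Ebb_p)(\widetilde{g}_A-g_{A^*})
 -\eta\,\Ebb_{I,J}\sigma_{I\triangle J}^2\Big\}.
\end{align*}
The choice $W=W^*$ shows that $Z_0\ge0$. Let $\xi_1,\ldots,\xi_n$ be independent random signs.
We use the contraction inequality with an offset~\cite{MZ}. It states that, for bounded
functions $a_t,e$ on an index set and an $M$-Lipschitz function $\psi$,
\begin{align*}
 \Ebb\sup_W\Big\{\sum_t\xi_t\psi(a_t(W))+e(W)\Big\}
 \le\Ebb\sup_W\Big\{M\sum_t\xi_ta_t(W)+e(W)\Big\}.
\end{align*}
The function $s^{-\beta}$ is $e^{2u}$-Lipschitz on $[e^{-u},\infty)$, and the clipped
exponential is $e^u$-Lipschitz. We first symmetrize. Then we twice move an average outside the
supremum and contract:
\begin{align*}
 \Ebb Z_0
 &\le\Ebb\sup_W\Big\{\frac2n\sum_t\xi_t\widetilde{g}_A(y(t))
   -\eta\,\Ebb_{I,J}\sigma_{I\triangle J}^2\Big\}\\
 &\le\Ebb_I\,\Ebb\sup_W\Big\{\frac{2e^{2u}}{n}\sum_t\xi_t\widetilde{V}_I(y(t))
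   -\eta\,\Ebb_J\sigma_{I\triangle J}^2\Big\}\\
 &\le\Ebb_{I,J}\,\Ebb\sup_W\Big\{\frac{2e^{3u}}{n}\sum_t\xi_tx^\Delta_{I\triangle J}(y(t))
   -\eta\,\sigma_{I\triangle J}^2\Big\}.
\end{align*}
In the last line we dropped the term containing $x^{A^*}_{I\triangle J}$, which has mean zero
and does not depend on $W$. For $K=I\triangle J$, put
\begin{align*}
 X_K^2=\sum_{i\in K,\,j\notin K}\Big(\frac1n\sum_t\xi_ty_i(t)y_j(t)\Big)^2,
 \qquad\text{so that}\quad\Ebb X_K^2\le\frac{2kD}{n}.
\end{align*}
The last expression in braces is at most
$2e^{3u}\sigma_KX_K-\eta\sigma_K^2\le D^\delta X_K^2/\eta$. Hence
$\Ebb Z_0\le CD^{1+\delta}/n$, and Markov's inequality gives $Z_0=O_P(D^{1+\delta}/n)$.

Combining the definition of $Z_0$ with \eqref{eqn:truncate}, \eqref{eqn:bias} and
\eqref{eqn:tail}, we obtain
\begin{align*}
 \widehat\Ebb g_A-\widehat\Ebb g_{A^*}
 \le-\frac{L(\Delta)}{2}+\frac{C_\delta}{n\eps_D}\,\frac{\|\Delta\|_F^2}{D}+Z_0+\frac1n.
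\end{align*}
This proves the lemma with $Z=Z_0+1/n$.\qed

\end{document}
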